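# ADMISSIBLE WEIGHTS IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: admissibility; asymptotic behavior; capacity; kernel regression; local averages.

## ABSTRACT

We ask which weights in the weighted Nadaraya-Watson estimator can be discarded without knowing the regression function. The kernel is Epanechnikov's. A weight is called admissible if no local linear smoother with nonnegative coefficients has an asymptotic integrated risk that is as small for all smooth functions with compactly supported gradient, and smaller for some. For smooth positive design and loss densities, on an interval or on $\mathbb R^d$, we prove that admissibility is equivalent to the vanishing of a capacity. The condition is made explicit on the line and for radial problems. When the design density is bounded, the ordinary Nadaraya-Watson estimator is never admissible on the line under unweighted or prediction loss, but it is always admissible on $\mathbb R^d$ for $d\ge3$, whatever the loss density. In the plane both cases occur.

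## 1. INTRODUCTION

Delicado and del Río, cited below as DR, attach a weight to each observation in the Nadaraya-Watson (NW) and Gasser-Müller (GM) estimators. The weight changes the leading bias but not the leading variance. If $f$ is the design density, their one-parameter family has the bias of an NW estimator under a design proportional to $f^\alpha$. It contains GM ($\alpha=0$) and NW ($\alpha=1$), and the best $\alpha$ depends on the regression function. We ask which weights are never worth using, because some other smoother does at least as well for every regression function.

Earlier comparisons are of a different kind. Chu and Marron (1991) and Jones et al. (1994) weigh the biases and variances of the classical estimators against each other. Gasser and Engel (1990) and Fan (1992) argue against NW on minimax grounds. Yoon et al. (2023) optimize multivariate weights for a given target, as DR do on the line. Cohen (1966) and Cline (1988) study exact admissibility of linear estimators and of kernel density estimators. Our notion is asymptotic and restricts the competitors to nonnegative coefficients. The closest model for our results is the characterization by Brown (1971) of admissible estimators of a normal mean. We know of no such characterization for regression weights.

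Section 2 gives the definitions, and Section 3 a necessary and sufficient condition for admissibility. Section 4 derives explicit criteria, which Section 5 applies to the family $f^\alpha$. The outcome for NW reverses Stein's phenomenon: under the conditions of Proposition 7, it can be uniformly improved on the line and cannot from dimension three on. Section 6 treats local polynomials.

The model is $Y_i=g(t_i)+e_i$, $i=1,\dots,n$, with uncorrelated centered errors and $V(Y_i)=\sigma^2(t_i)$. The $t_i$ lie in $\Omega$, which is an open interval if $d=1$ and $\mathbb R^d$ if $d\ge2$. The design density $f$, the weight $w$ and the loss density $\pi$ are positive $C^2$ functions, and $\pi$ need not be integrable. The function $\sigma^2$ is positive and continuous.

We use the density $K(u)=K(0)(1-|u|^2)_+$, with $\int uu^\top K=\mu_2I$ and $V(K)=\int K^2$. The bandwidth is $h=\tau n^{-1/(d+4)}$ for a fixed $\tau>0$. Writing $u_i=(t_i-t)/h$, we assume that

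$$\frac1{nh^d}\sum_{i=1}^nF(u_i)=\int F(u)f(t+hu)\,du+o(h) \tag{1}$$

uniformly on compact sets, whenever $F$ is a polynomial times $K$ or $K^2$. This holds for the regular designs of DR (their Lemma 1). It also holds for almost every independent sample from $f$, since Bernstein's inequality on a fine grid bounds the error by $O(h^2\sqrt{\log n})$.

## 2. WEIGHTED ESTIMATORS AND LOCAL AVERAGES

The weighted NW estimator is

$$\hat g_w(t)=\frac{\sum_i w(t_i)K(u_i)Y_i}{\sum_i w(t_i)K(u_i)} .$$

Throughout, $q=wf$ and $X=\nabla\log q$.

A *local average* is a sequence of estimators $\sum_i\ell_{ni}(t)Y_i$ with nonrandom measurable $\ell_{ni}\ge0$, subject to the following condition. On each compact set, for large $n$, the coefficients add up to one and vanish when $|t_i-t|>r_n$, for some $r_n\to0$. Kernel estimators with nonnegative compactly supported kernels of varying shape and shrinking width are examples.

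Let $\mathcal G$ be the class of $C^\infty$ functions on $\Omega$ whose gradient has compact support. The letter $D$ denotes a closed ball, or a compact interval, in $\Omega$. For $g\in\mathcal G$ and $D\supset\operatorname{supp}\nabla g$, put

$$IMSE(\hat g;g,D)=\int_DE(\hat g(t)-g(t))^2\pi(t)\,dt .$$

The choice $\pi=1$ is the unweighted loss of DR, and $\pi=f$ is prediction loss.

A local average $\tilde g$ *dominates* $\hat g_w$ if the ratio $IMSE(\tilde g;g,D)/IMSE(\hat g_w;g,D)$ has upper limit at most one for all such pairs $(g,D)$, and lower limit less than one for some pair. The weight $w$ is *admissible* if no local average dominates $\hat g_w$.

**Proposition 1** *Let $B_X(g)=\int\pi\,(\Delta g+2X\cdot\nabla g)^2$. Then*

$$IMSE(\hat g_w;g,D)=\frac{h^4}4\mu_2^2B_X(g)+\frac{V(K)}{nh^d}\int_D\frac{\pi\sigma^2}{f}+o(h^4).$$

*For every vector field $Z\in L^2_{loc}$ there is a local average that satisfies this expansion with $X+Z$ in place of $X$.*

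REMARKS:

1) The case $q=1$ has the leading bias and variance of the local linear estimator (Ruppert and Wand, 1994), and of GM for regular designs on the line.

2) Some restriction on the competitors is needed, since a kernel of order four beats every $\hat g_w$ on $\mathcal G$. Weights estimated from the responses are also outside our class.

## 3. A CRITERION FOR ADMISSIBILITY

For a vector field $U\in L^2_{loc}$ define the matrix-valued distribution

$$N(U)=\tfrac12(\operatorname{div}U)I-\tfrac12(\nabla U+\nabla U^\top)+XU^\top+UX^\top+UU^\top/\pi .$$

Let $\mathcal T$ be the set of smooth, compactly supported fields of positive semidefinite symmetric matrices. For $T\in\mathcal T$,

$$\langle N(U),T\rangle=\int\Big(\frac{U^\top TU}{\pi}+U\cdot v(T)\Big),\qquad v(T)=\operatorname{div}T-\tfrac12\nabla\operatorname{tr}T+2TX. \tag{2}$$

We write $N(U)\le0$ if (2) is nonpositive for all $T\in\mathcal T$. Finally, set

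$$\mathcal E(T)=\lim_{\delta\downarrow0}\int\pi\,v(T)^\top(T+\delta I)^{-1}v(T),\qquad \operatorname{cap}(D)=\inf\{\mathcal E(T):T\in\mathcal T,\ T\ge I\text{ on }D\}.$$

**Proposition 2** *The following statements are equivalent.*

*(i) The weight $w$ is admissible.*

*(ii) The only $U\in L^2_{loc}$ with $N(U)\le0$ is $U=0$.*

*(iii) $\operatorname{cap}(D)=0$ for every $D$.*

REMARKS:

1) Admissibility does not depend on $\tau$ or $\sigma^2$. If $U\ne0$ satisfies $N(U)\le0$ and $U/\pi=\nabla\psi$ with $\psi\in C^2$, the proof shows that the weight $we^{\psi/2}$ dominates $w$.

2) If $T$ is the mean of $\nabla g\nabla g^\top$ under a prior on $g$, then $\mathcal E(T)$ is the excess of the mean of $B_X(g)$ over its infimum in $X$. Thus (iii) is a condition in the spirit of Stein (1955). It takes the place of the Dirichlet integral condition of Brown (1971).

3) Admissibility persists for any larger class of smooth functions, because the proof identifies the limiting local moments of the competitor. Domination by another weight extends, by Fatou's lemma, to $B_{X^*}(g)\le B_X(g)$ whenever $g$ has cutoffs $g_k\in\mathcal G$ with $B_X(g_k)\to B_X(g)$. For a normal design, $q=f^\alpha$ and $\pi=f$, this covers every smooth $g$ whose derivatives up to order two grow at most polynomially. On a bounded interval, however, flatness near the ends is a real restriction. The curves simulated in DR do not satisfy it.

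## 4. EXPLICIT CONDITIONS

On the line the answer is an integral test.

**Proposition 3** *Let $d=1$, and let $S$ be a primitive of $q^4/\pi$, with range $(S_-,S_+)$. Then $w$ is admissible if and only if $S_-=-\infty$ and $S_+=\infty$. Otherwise put*

$$w^*=w\,[(S-S_-)(S_+-S)]^{-1/4},$$

*omitting a factor if it is infinite. This weight is admissible, and it has strictly smaller asymptotic IMSE than $w$ for every nonconstant $g\in\mathcal G$.*

REMARK: Take $q=f$ and $U=-\pi f'/f$ in Lemma 1 of the Appendix. It follows that GM is at least as good as NW throughout $\mathcal G$ if and only if

$$(\pi f'/f)'\le2\pi(f'/f)^2. \tag{3}$$

For $\pi=1$ this says that $f^{-2}$ is convex, and for $\pi=f$ that $1/f$ is convex. Both conditions hold for every log-concave design and every Student design.

Radial problems can also be solved completely. Primes now denote derivatives in $r=|t|$.

**Proposition 4** *Let $q$ and $\pi$ be radial, and put $\Gamma(r)=d-2+2rq'/q$.*

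*(i) For $d\ge3$, $w$ is inadmissible if and only if $\inf_{r\ge r_0}r^{d-4}\pi\Gamma>0$ for every $r_0>0$.*

*(ii) For $d=2$, $w$ is inadmissible if and only if either*

$$\inf_{r>0}\frac{\pi q'}{rq}>0,\qquad\text{or}\qquad \inf_{r>0}\frac{-\pi q'}{rq^5}>0\ \text{ and }\ \int_{\mathbb R^2}\frac{q^4}{\pi}<\infty .$$

*In each inadmissible case, another weighted NW estimator dominates $\hat g_w$.*

The next two results require no symmetry.

**Proposition 5** *Let $d\ge3$. Let $s=0$ or $s\ge1$, and suppose that $\theta=\{d-1-(d-3)s\}/(d-2)$ is positive. If*

$$\liminf_{R\to\infty}R^{-s-1}\int_{R<|t|<2R}q^{2\theta}\pi^s=0,$$

*then $w$ is admissible.*

**Proposition 6** *Let $d=2$. If $q$ is constant or has a nondegenerate saddle point, then $w$ is admissible for every $\pi$.*

## 5. THE FAMILY $f^\alpha$

We now take $q=f^\alpha$, that is, $w=f^{\alpha-1}$. This matches the parametrization of DR.

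**Proposition 7** *Assume that $f$ is bounded.*

*(i) If $d=1$, NW is inadmissible for $\pi=1$ and for $\pi=f$.*

*(ii) If $d\ge3$ and $\alpha\ge\frac12-\frac1d$, the weight is admissible for every $\pi$. In particular, NW is admissible. For each smaller $\alpha$ there are a bounded $f$ and a $\pi$ for which the weight is inadmissible.*

*(iii) If $d\ge3$ and $\pi=f$, every real $\alpha$ is admissible.*

*(iv) For the standard normal design, the admissible values of $\alpha$ are exactly those of Table I.*

TABLE I: *Admissible values of $\alpha$, standard normal design.*

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $\pi=1$ | $\alpha\le0$ | $\alpha=0$ | $\alpha\ge0$ | $\alpha>0$ |
| $\pi=f$ | $\alpha\le1/4$ | $\alpha\le1/4$ | all | all |

REMARKS:

1) Under unweighted loss, the admissible sets for $d=1$ and $d\ge4$ are complementary. In the latter case NW is admissible, while the weight equivalent to local linear fitting is not.

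2) In the plane, NW is inadmissible for the standard normal design under both losses. By Proposition 6, it is admissible as soon as $f$ has a nondegenerate saddle point. For other nonradial planar designs we have only Proposition 2.

3) The role of the dimension can be seen in one formula. Take the standard normal design and $\pi=f$. Write $B_\alpha$ for the bias integral and $E_f$ for integration against $f$. Lemma 1, with $q=1$ and $U=-\alpha ft$, gives

$$B_\alpha(g)-B_0(g)=2\alpha E_f\big[(|t|^2-d+2)|\nabla g|^2\big]+4\alpha(\alpha-1)E_f(t\cdot\nabla g)^2 .$$

For $\alpha=1$ the last term vanishes. The factor $|t|^2-d+2$ is nonnegative everywhere exactly when $d\le2$.

4) On the line, the same formula yields $B_\alpha(g)-B_{1/2-\alpha}(g)=(4\alpha-1)E_f(g')^2$. Each inadmissible $\alpha$ is therefore dominated by its reflection about $1/4$. In particular, NW is dominated by $\alpha=-1/2$.

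## 6. WEIGHTED LOCAL POLYNOMIAL ESTIMATORS

Let $\Omega=(0,1)$ and let $p$ be even. By Proposition 4 of DR, the weighted local polynomial estimator of degree $p$ has a leading variance free of $w$. Its leading bias is a nonzero constant times

$$h^{p+2}\{g^{(p+2)}+(p+2)g^{(p+1)}q'/q\}.$$

The estimator of degree $p+1$ has the same leading terms, with $q=1$. We compare these estimators at a common bandwidth by their *AIMSE*, the integral over $D$ of the leading squared bias and variance. The comparison ranges over all $g$ with $g^{(p)}\in\mathcal G$.

**Proposition 8** *(i) No other weight dominates $w$ if and only if $\int q^{2p+4}/\pi$ diverges at both ends of $\Omega$.*

*(ii) Degree $p+1$ is at least as good as unweighted degree $p$ for all such $g$ if and only if $f^{-(p+2)}$ is convex, when $\pi=1$, and if and only if $f^{-(p+1)}$ is convex, when $\pi=f$.*

Indeed, the bias integral is a multiple of $B_X(g^{(p)})$ with $q$ replaced by $q^{1+p/2}$. The assertions follow by making this replacement in Proposition 3 and in (3).

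## APPENDIX: PROOFS

**Proof of Proposition 1.**

Let $Z_n=Z\,1\{|Z|\le h^{-1/2}\}$. Take coefficients $\ell_i$ that add up to one and are proportional to

$$w(t_i)K(u_i)\{1+hZ_n(t)\cdot u_i\}.$$

They are nonnegative when $h\le1$, and $Z=0$ gives $\hat g_w$. Expanding $w$ and $f$ to first order in (1), we obtain for each polynomial $P$

$$\frac1{nh^dq(t)}\sum_iw(t_i)K(u_i)P(u_i)=\int P(u)K(u)\{1+hX(t)\cdot u\}\,du+o(h).$$

Hence, uniformly on $D$,

$$\sum\ell_iu_i=\mu_2h(X+Z_n)+o(h)(1+|Z_n|),\qquad\sum\ell_iu_iu_i^\top=\mu_2I+o(1).$$

Also $nh^d\sum\ell_i^2=V(K)/f+o(1)$ by (1), which gives the variance. By Taylor's formula, $h^{-2}$ times the bias converges in $L^2(D)$ to $\frac12\mu_2\{\Delta g+2(X+Z)\cdot\nabla g\}$. □

The identity in the next lemma is of the type introduced by Rellich (1940).

**Lemma 1** *For $U\in L^2_{loc}$ and $g\in\mathcal G$,*

$$B_{X+U/\pi}(g)-B_X(g)=4\langle N(U),\nabla g\nabla g^\top\rangle .$$

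*Moreover, $B_{X+U/\pi}\le B_X$ on $\mathcal G$ if and only if $N(U)\le0$.*

Proof. Differentiation gives $v(\nabla g\nabla g^\top)=(\Delta g+2X\cdot\nabla g)\nabla g$. Expanding the square and using (2) proves the identity, and with it the "if" part.

For the converse, take $\eta\in C_c^\infty$, a unit vector $\xi$, and

$$g_1=\lambda^{-1}\eta\cos(\lambda\xi\cdot t),\qquad g_2=\lambda^{-1}\eta\sin(\lambda\xi\cdot t). \tag{4}$$

Then

$$\nabla g_1\nabla g_1^\top+\nabla g_2\nabla g_2^\top=\eta^2\xi\xi^\top+\lambda^{-2}\nabla\eta\nabla\eta^\top .$$

Letting $\lambda\to\infty$ gives $\langle N(U),\eta^2\xi\xi^\top\rangle\le0$. So the convolution of $N(U)$ with a mollifier of the form $\eta^2$ is negative semidefinite at each point. Pair it with $T\in\mathcal T$ and shrink the mollifier. □

**Proof of Proposition 2.**

*(i) implies (ii).* Let $N(U)\le0$ with $U\neq0$. Since $N(U/2)=N(U)/2-UU^\top/(4\pi)$, Lemma 1 gives

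$$B_{X+U/(2\pi)}(g)\le B_X(g)-\int(U\cdot\nabla g)^2/\pi .$$

The last integral is positive for some $g$. Proposition 1, with $Z=U/(2\pi)$, provides a dominating local average.

*(ii) implies (i).* Consider a local average whose *IMSE* ratio has upper limit at most one for all $(g,D)$. Denote its bias by $\beta_n(g)$. Taking $g=0$, and then replacing $g$ by $cg$ with $c\to\infty$, we get

$$\limsup nh^d\int_D\pi\sum_i\ell_{ni}^2\sigma^2(t_i)\le V(K)\int_D\frac{\pi\sigma^2}f, \tag{5}$$

$$\limsup h^{-4}\int_D\pi\beta_n(g)^2\le\frac{\mu_2^2}4B_X(g). \tag{6}$$

Put $b_n=h^{-1}\sum\ell_{ni}u_i$ and $A_n=\sum\ell_{ni}u_iu_i^\top$. Apply (6) to functions that coincide with linear or quadratic monomials near a given compact set. This shows that $b_n$ and $A_n$ are bounded in $L^2_{loc}$. Every subsequence thus has a further subsequence along which they converge weakly, to $b$ and $A$ say. We work along it.

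Taylor's formula gives

$$h^{-2}\beta_n(g)=b_n\cdot\nabla g+\tfrac12\operatorname{tr}(A_n\nabla^2g)+O(r_n\operatorname{tr}A_n).$$

By weak lower semicontinuity and (6),

$$\int\pi\{\operatorname{tr}(A\nabla^2g)+2b\cdot\nabla g\}^2\le\mu_2^2B_X(g). \tag{7}$$

Insert $g_1/\lambda$ and $g_2/\lambda$ from (4), add, and let $\lambda\to\infty$. The result is $\int\pi\eta^2(\xi^\top A\xi)^2\le\mu_2^2\int\pi\eta^2$ for all $\eta$ and $\xi$. Hence $A\le\mu_2I$ almost everywhere.

The opposite bound comes from the variance, through the optimality argument for the kernel of Epanechnikov (1969). Let $k_i=K(u_i)/(nh^df(t))$. We use

$$\ell_{ni}^2\ge2\ell_{ni}k_i-k_i^2,\qquad K(u)\ge K(0)(1-|u|^2),\qquad V(K)=K(0)(1-d\mu_2).$$

Together with (1), these give, uniformly on $D$,

$$nh^df\sum_i\ell_{ni}^2\ge V(K)+2K(0)(d\mu_2-\operatorname{tr}A_n)+o(1). \tag{8}$$

The minimum of $\sigma^2$ within distance $r_n$ of $t$ tends uniformly to $\sigma^2(t)$. So (5) and (8) imply $\int_D(d\mu_2-\operatorname{tr}A)\pi\sigma^2/f\le0$, and therefore $A=\mu_2I$.

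Now (7) reads $B_{b/\mu_2}\le B_X$ on $\mathcal G$. Lemma 1 and (ii) force $b=\mu_2X$. By weak lower semicontinuity and (8), the *IMSE* ratio has lower limit at least one for every $(g,D)$. The initial subsequence was arbitrary, so the local average does not dominate $\hat g_w$.

*(iii) implies (ii).* If $N(U)\le0$, then (2) and the Cauchy-Schwarz inequality give $\int U^\top TU/\pi\le\mathcal E(T)$. Thus $\int_D|U|^2/\pi\le\operatorname{cap}(D)=0$.

*(ii) implies (iii).* Suppose that $\operatorname{cap}(D)\ge c>0$. Substituting $U=-\frac\pi2(T+\delta I)^{-1}v(T)$ in (2) and letting $\delta\downarrow0$ shows that

$$\inf_U\langle N(U),T\rangle\le-\mathcal E(T)/4. \tag{9}$$

Fix $T_0\in\mathcal T$ with $T_0\ge I$ on $D$. Choose $T_1,T_2,\ldots\in\mathcal T$ so that each member of $\mathcal T$ is a $C^1$ limit of some of them, with supports in a common compact set. Include among them the fields $\eta^2I$ for a sequence of cutoffs exhausting $\Omega$. Define the convex functions

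$$F_0(U)=\langle N(U),T_0\rangle+c/4,\qquad F_j(U)=\langle N(U),T_j\rangle\quad(j\ge1).$$

Every finite convex combination $\sum\lambda_jF_j$ has nonpositive infimum. If $\lambda_0=0$, take $U=0$. Otherwise apply (9) to $\sum\lambda_jT_j/\lambda_0$, which is at least $I$ on $D$.

Finitely many convex functions are either simultaneously negative somewhere or have a convex combination that is nonnegative everywhere (Fan, Glicksberg and Hoffman, 1957). Hence there are fields $U_k$ with $F_j(U_k)<1/k$ for $0\le j\le k$. The inequalities for the fields $\eta^2I$ bound $U_k$ in $L^2_{loc}$, and a weak limit $U$ satisfies $F_j(U)\le0$ for all $j$. Therefore $N(U)\le0$. Also $U\ne0$, because $F_0(0)>0$. □

**Proof of Proposition 3.**

Write $U=q^4y$ and regard $y$ as a function of $S$. Then

$$N(U)=\frac{q^8}\pi\Big(y^2-\frac12\frac{dy}{dS}\Big).$$

If $N(U)\le0$, then $y$ is nondecreasing and $y(S_1)-y(S_0)\ge2\int_{S_0}^{S_1}y^2$ at continuity points $S_0<S_1$. A positive value of $y$ leads to blow-up at a finite value of $S$, so it forces $S_+<\infty$. In the same way, a negative value forces $S_->-\infty$. If both ends are infinite, then $U=0$ and $w$ is admissible.

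Otherwise let $a_-=1/(S-S_-)$ and $a_+=1/(S_+-S)$, with $1/\infty=0$. The field $U=\pi\{\log(w^*/w)\}'$ corresponds to $y=(a_+-a_-)/4$, and

$$y^2-\tfrac12\,dy/dS=-(a_++a_-)^2/16<0 .$$

Lemma 1 gives the strict improvement. For $w^*$, the test integral is $\int dS/[(S-S_-)(S_+-S)]$, with an infinite factor omitted. It diverges at both ends. □

**Proof of Proposition 4.**

Let $U\ne0$ satisfy $N(U)\le0$. Average the fields $O^\top U(Ot)$ over all orthogonal matrices $O$. By the convexity of (2), the average $\bar U$ satisfies $N(\bar U)\le0$. It is nonzero: otherwise the linear term in (2) would average to zero, and the quadratic term would force $U=0$.

We may therefore assume that $U=-m(r)r^{2-d}t$. For $r>0$, the tangential and radial eigenvalues of $N(U)$ are

$$-\tfrac12r^{3-d}m'\qquad\text{and}\qquad r^{2-d}\big(\tfrac12rm'-\Gamma m+r^{4-d}m^2/\pi\big).$$

So, in the sense of distributions,

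$$0\le rm'\le2m\,(\Gamma-r^{4-d}m/\pi). \tag{10}$$

It follows that $m$ is locally absolutely continuous and that $|m'|\le C|m|$ locally. By Gronwall's inequality, $m$ never vanishes. Conversely, a nonzero solution of (10) for which $U$ is $C^1$ gives a dominating weight, because $U/\pi$ is then a gradient.

*Case $d\ge3$.* Since $\Gamma>0$ near zero, (10) rules out $m<0$. Thus $r^{d-4}\pi\Gamma\ge m(r)\ge m(r_0)>0$ for $r\ge r_0$.

For the converse, choose $r_1$ with $\Gamma\ge\frac34(d-2)$ on $[0,r_1]$. Take a smooth $m_0$ that equals $r^{d-2}$ near zero, is constant for $r\ge r_1$, and satisfies $0\le rm_0'\le(d-2)m_0$. Then $r^{4-d}m_0\le r^2$, and $m=\epsilon m_0$ solves (10) for small $\epsilon>0$.

*Case $d=2$, $m>0$.* By (10), $m/q^4$ is nonincreasing, so $m(0+)>0$. Then $\pi\Gamma/r^2\ge m\ge m(0+)$, which is the first condition. Conversely, under that condition a small positive constant solves (10).

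*Case $d=2$, $m<0$.* Put $y=-q^4/m>0$. Then (10) becomes

$$2\Gamma y\le ry'\le-2r^2q^4/\pi. \tag{11}$$

As $|m|$ is nonincreasing, $y(0+)$ is finite. By (11),

$$\int_0^\infty 2rq^4/\pi\,dr\le y(0+),\qquad-\Gamma\ge\frac{r^2q^4}{\pi\,y(0+)} .$$

This is the second condition. Conversely, under that condition $y=C+\int_r^\infty2\rho q^4/\pi\,d\rho$ solves (11) for large $C$, and $U=q^4t/y$ is $C^1$. □

**Proof of Proposition 5.**

We derive a scalar divergence inequality from $N(U)\le0$ and then use the test function method of Mitidieri and Pohozaev (2001).

Let $N(U)\le0$. Fix a smooth cutoff $0\le\eta\le1$ that equals one for $|t|\le R$, vanishes for $|t|\ge2R$, and has $|\nabla\eta|\le2/R$. A subscript $\epsilon$ denotes mollification, and $W=U_\epsilon$. Let $\omega$ be the modulus of continuity of $X$ at distance $\epsilon$ near $\operatorname{supp}\eta$.

For a unit vector $\xi$ and $y=\xi\cdot U$, the Cauchy-Schwarz inequality gives $(y^2/\pi)_\epsilon\ge(|y|_\epsilon)^2/\pi_\epsilon$. Hence

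$$\begin{aligned}\big(2(\xi\cdot X)y+y^2/\pi\big)_\epsilon&\ge2(\xi\cdot X)y_\epsilon-2\omega|y|_\epsilon+(|y|_\epsilon)^2/\pi_\epsilon\\&\ge2(\xi\cdot X)y_\epsilon+y_\epsilon^2/(2\pi_\epsilon)-2\omega^2\pi_\epsilon .\end{aligned}$$

For small $\epsilon$ we obtain, on $\operatorname{supp}\eta$,

$$\tfrac12(\operatorname{div}W)I-\tfrac12(\nabla W+\nabla W^\top)+XW^\top+WX^\top+\frac{WW^\top}{4\pi}\le\gamma_\epsilon I, \tag{12}$$

where $\gamma_\epsilon\to0$.

*Case $s\ge1$.* Where $W\ne0$, put $\nu=W/|W|$ and

$$T=\frac{s+1}{d-2}I-(s-1)\nu\nu^\top .$$

This matrix is positive definite. It satisfies $T\nu=\theta\nu$ and $\frac12(\operatorname{tr}T)I-T=I+(s-1)\nu\nu^\top$. Take the trace of (12) against $q^{2\theta}|W|^{s-1}T$ to get

$$\operatorname{div}\big(q^{2\theta}|W|^{s-1}W\big)+\frac{\theta q^{2\theta}|W|^{s+1}}{4\pi}\le C\gamma_\epsilon|W|^{s-1}.$$

At zeros of $W$ the same inequality is trivial if $s>1$. If $s=1$, it holds there because $T$ is constant. Now put

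$$J=\int\eta^{s+1}q^{2\theta}|W|^{s+1}/\pi,\qquad H=\int q^{2\theta}\pi^s|\nabla\eta|^{s+1}.$$

Multiply by $\eta^{s+1}$, integrate by parts and apply Hölder's inequality:

$$\tfrac14\theta J\le(s+1)J^{s/(s+1)}H^{1/(s+1)}+C'\gamma_\epsilon(1+J).$$

Letting $\epsilon\to0$, Fatou's lemma gives

$$\int\eta^{s+1}q^{2\theta}|U|^{s+1}/\pi\le\{4(s+1)/\theta\}^{s+1}H. \tag{13}$$

*Case $s=0$.* For $\delta>0$ put $\rho=(|W|^2+\delta^2)^{1/2}$, $\nu=W/\rho$, and

$$T=\frac{2-|\nu|^2}{d-2}I+\nu\nu^\top,\qquad\theta_\nu=\frac{2+(d-3)|\nu|^2}{d-2}.$$

Then $T$ is positive definite, $TW=\theta_\nu W$, and $\frac12(\operatorname{tr}T)I-T=I-\nu\nu^\top$. The trace of (12) against $T/\rho$ gives

$$\operatorname{div}\nu+\theta_\nu\Big(2X\cdot\nu+\frac{\nu\cdot W}{4\pi}\Big)\le C\gamma_\epsilon/\delta .$$

Multiply by $\eta q^{2\theta}$ and integrate by parts:

$$\int\eta q^{2\theta}\Big\{\frac{\theta_\nu\,\nu\cdot W}{4\pi}+2(\theta_\nu-\theta)X\cdot\nu\Big\}\le\int q^{2\theta}|\nabla\eta|+C'\gamma_\epsilon/\delta .$$

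First let $\epsilon\to0$, so that $W$ is replaced by $U$. Then let $\delta\to0$. We have $(\theta_\nu-\theta)\nu\to0$ boundedly and $\theta_\nu\,\nu\cdot U\to\theta|U|$. This proves (13) for $s=0$.

By hypothesis, $H\to0$ along a sequence $R\to\infty$. Thus $U=0$, and Proposition 2 applies. □

**Proof of Proposition 6.**

Let $N(U)\le0$. In the plane the derivative terms have zero trace, so

$$\operatorname{tr}N(U)=|U|^2/\pi+2X\cdot U\le0. \tag{14}$$

Hence $|U|\le2\pi|X|$, which settles the case of constant $q$.

In general, a negative semidefinite matrix measure is bounded by minus its trace. So $N(U)$ is a function of norm at most $2|X||U|$. Identify $U$ with $U_1+iU_2$. The derivative terms in $N(U)$ are, up to sign, the real and imaginary parts of $\partial_{\bar z}U$. Therefore $|\partial_{\bar z}U|\le C|U|$ on every disc.

By the similarity principle (Vekua, 1962, Chapter III), a bounded function with this property has the form $e^a\Phi$, with $a$ continuous and $\Phi$ holomorphic. Apply this on any disc centered at the saddle point, and suppose that $\Phi\not\equiv0$. Choose a small circle around the saddle point on which $\Phi\ne0$. The winding number of $U$ along it is nonnegative.

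By (14), $X\cdot U<0$ on this circle. So $U$ has the same winding number as $-X$, which is $-1$ at a nondegenerate saddle point. This contradiction shows that $U=0$. □

**Proof of Proposition 7.**

(i) Both $\int f^4$ and $\int f^3$ are finite, so Proposition 3 applies.

(ii) Take $s=0$ in Proposition 5. Then $q^{2\theta}=f^\beta$, with $\beta=2\alpha(d-1)/(d-2)\ge(d-1)/d$. If $\beta\ge1$, then $f^\beta$ is integrable. Otherwise Hölder's inequality gives

$$\int_{R<|t|<2R}f^\beta\le CR^{d(1-\beta)}\Big(\int_{|t|>R}f\Big)^\beta=o(R).$$

If $\alpha<\frac12-\frac1d$, choose $k>d$ with $2\alpha k<d-2$, and let $f\propto(1+r^2)^{-k/2}$. Then $\Gamma=d-2-2\alpha kr^2/(1+r^2)$ is bounded below by a positive constant. Proposition 4 gives inadmissibility for $\pi=1+r^2$, and also for $\pi=1$ if $d\ge4$.

(iii) Here $q^{2\theta}\pi^s=f^{2\alpha\theta+s}$, so it suffices to find an allowed $s\ge1$ with $2\alpha\theta+s\ge1$. If $d=3$, then $\theta=2$ and any large $s$ will do. If $d\ge4$, let $s$ increase to $(d-1)/(d-3)>1$, so that $\theta$ decreases to zero.

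(iv) For $d=1$, Proposition 3 requires $\int f^{4\alpha}/\pi$ to diverge. For $d\ge2$ we have $q'/(rq)=-\alpha$ and $\Gamma=d-2-2\alpha r^2$. The remaining entries of Table I follow by substitution in Proposition 4. □

## BIBLIOGRAPHY

Brown, L. D. (1971). "Admissible estimators, recurrent diffusions, and insoluble boundary value problems". *Ann. Math. Statist.*, **42**, 855–903.

Chu, C.-K. and Marron, J. S. (1991). "Choosing a kernel regression estimator". *Statist. Sci.*, **6**, 404–419.

Cline, D. B. H. (1988). "Admissible kernel estimators of a multivariate density". *Ann. Statist.*, **16**, 1421–1427.

Cohen, A. (1966). "All admissible linear estimates of the mean vector". *Ann. Math. Statist.*, **37**, 458–463.

Delicado, P. and del Río, M. "Weighted nonparametric regression". Economics Working Paper 164, Universitat Pompeu Fabra, Barcelona.

Epanechnikov, V. A. (1969). "Non-parametric estimation of a multivariate probability density". *Theory Probab. Appl.*, **14**, 153–158.

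Fan, J. (1992). "Design-adaptive nonparametric regression". *J. Amer. Statist. Assoc.*, **87**, 998–1004.

Fan, K., Glicksberg, I. and Hoffman, A. J. (1957). "Systems of inequalities involving convex functions". *Proc. Amer. Math. Soc.*, **8**, 617–622.

Gasser, T. and Engel, J. (1990). "The choice of weights in kernel regression estimation". *Biometrika*, **77**, 377–381.

Jones, M. C., Davies, S. J. and Park, B. U. (1994). "Versions of kernel-type regression estimators". *J. Amer. Statist. Assoc.*, **89**, 825–832.

Mitidieri, E. and Pohozaev, S. I. (2001). "A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities". *Proc. Steklov Inst. Math.*, **234**.

Rellich, F. (1940). "Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral". *Math. Z.*, **46**, 635–636.

Ruppert, D. and Wand, M. P. (1994). "Multivariate locally weighted least squares regression". *Ann. Statist.*, **22**, 1346–1370.

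Stein, C. (1955). "A necessary and sufficient condition for admissibility". *Ann. Math. Statist.*, **26**, 518–522.

Vekua, I. N. (1962). *Generalized Analytic Functions.* Pergamon Press, Oxford.

Yoon, S., Park, F. C., Yun, G., Kim, I. and Noh, Y.-K. (2023). "Variational weighting for kernel density ratios". *Advances in Neural Information Processing Systems*, **36**; arXiv:2311.03001.
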